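# Limits of Display Calculi for Rough Concept Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Starting from a family of lattices built on finite projective planes, we show that two logics of Rough Concept Analysis have no cut-free proper multi-type display calculus with the usual additive rules for ∧ and ∨. They are the logic of Kent algebras satisfying the strict IA3 condition, and the logic of amenable rough formal contexts. Arbitrary auxiliary types, connectives and analytic structural rules are allowed, provided that the translation into the calculus fixes atoms, commutes with ∧ and ∨, and introduces no atoms. For strict IA3 we also prove matching bounds: among such calculi which are sound for the finite IA3 algebras whose degree of nondistributivity is at most $k$, the shortest derivation of one fixed sequent has size $\Theta(k)$.

## 1 Introduction

This paper concerns the reach of the method by which Greco, Jipsen, Manoorkar, Palmigiano and Tzimoulis [8] obtain analytic calculi for Kent's Rough Concept Analysis [12]. They introduce *Kent algebras* as abstractions of *amenable* rough formal contexts, and consider three subvarieties. Two of these receive calculi, in one case because passing to a multi-type language makes its axioms analytic inductive. The third, K-IA3$_s$, does not. Its axiom has an analytic rule in the distributive setting [9], but is not analytic inductive over general lattices. This leaves open whether a better choice of types and connectives would help. We prove that no choice yields a proper display calculus, as long as atoms and lattice connectives are translated as themselves and keep their rules. The same holds for the logic of the amenable contexts.

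On the algebraic side, the usual obstruction is unavailable. One normally excludes analytic structural rules by showing that a variety is not closed under MacNeille completions [2]. But K-IA3$_s$ is closed under both MacNeille completions and canonical extensions. Our obstruction is a sequence of finite algebras, almost all of which any candidate calculus must get wrong.

On the proof-theoretic side, the closest results are the characterizations of displayable logics in [13, 3, 10]. These fix the signature or the base calculus, so they do not limit what auxiliary types and connectives can achieve. Our bound is independent of the signature, and we know of no earlier such bound for a Sahlqvist lattice-based logic. Other formats lie outside its scope: labelled calculi [15], calculi which re-encode the propositional base [11], and the recent inception calculi [5], whose higher-level rules capture all inductive axioms, including strict IA3. Our result shows that, under the above proviso, higher-level rules cannot always be traded for additional types.

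## 2 Preliminaries

We recall the notions we need from [8]. An *abstract Kent algebra* (aKa) is a bounded lattice with adjoint pairs $\Diamond_s\dashv\Box_s$ and $\Diamond_\ell\dashv\Box_\ell$, in which $\Diamond_s$ is a closure operator and $\Diamond_\ell$ is an interior operator. By adjunction, $\Box_s$ is an interior operator and $\Box_\ell$ is a closure operator. An aKa is a *K-IA3*$_s$ if $\Box_sa\le\Box_sb$ and $\Diamond_sa\le\Diamond_sb$ imply $a\le b$. Equivalently,

$$\Box_s a\le b\ \text{ and }\ a\le\Diamond_s b\quad\text{imply}\quad a\le b.\tag{1}$$

The language $\mathcal L$ is generated from denumerably many atoms by $\top,\bot,\wedge,\vee$ and the four modal operators. A sequent $\varphi\vdash\psi$ is *valid* in an aKa if $v(\varphi)\le v(\psi)$ for every valuation $v$. The *logic* of a class consists of the sequents valid in all its members.

For $T\subseteq A\times X$, $B\subseteq A$ and $Y\subseteq X$, put

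$$T^{(0)}[Y]=\{a\mid aTx\text{ for all }x\in Y\},\qquad T^{(1)}[B]=\{x\mid aTx\text{ for all }a\in B\}.$$

In a formal context $(A,X,I)$ we write $B^\uparrow=I^{(1)}[B]$ and $Y^\downarrow=I^{(0)}[Y]$, and call sets of these forms *stable*. A *concept* $c$ consists of an extension $[\![c]\!]$ and an intension $(\![c]\!)$, which these two maps send to each other.

A *rough formal context* (Rfc) $\mathbb G$ is a formal context with an equivalence relation $E$ on $A$. Put $aRx$ if $bIx$ for some $b$ in the class $(a)_E$, and $aSx$ if $bIx$ for all such $b$. The Rfc is *amenable* if all the sets $(a)_E$, $R^{(0)}[x]$, $R^{(1)}[a]$, $S^{(0)}[x]$ and $S^{(1)}[a]$ are stable. Its concept lattice is then an aKa $\mathbb G^+$, with

$$[\![\Box_sc]\!]=S^{(0)}[(\![c]\!)],\qquad(\![\Diamond_sc]\!)=S^{(1)}[[\![c]\!]],$$

and with $\Box_\ell,\Diamond_\ell$ defined likewise from $R$. Validity in $\mathbb G$ means validity in $\mathbb G^+$.

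## 3 Motivation: two sequents of the same shape

Both logics contain a sequent $p\wedge\varphi\vdash(p\wedge\psi)\vee\chi$ in which $p$ does not occur in $\varphi,\psi,\chi$. This shape is responsible for the lower bound.

**Lemma 1.** *Every K-IA3*$_s$ *validates*

$$p\wedge(q\wedge\Diamond_sr)\vdash(p\wedge\Box_sq)\vee r,\tag{2}$$

*and every amenable Rfc validates*

$$p\wedge\top\vdash(p\wedge\Box_\ell\bot)\vee\Diamond_s\Diamond_\ell\top.\tag{3}$$

*Proof.* Let $a,b$ be the values of the two sides of (2). Then $\Box_sa\le v(p\wedge\Box_sq)\le b$ and $a\le v(\Diamond_sr)\le\Diamond_sb$, so (1) applies.

For (3), it suffices to show that each object $a$ belongs to $[\![\Box_\ell\bot]\!]$ or to $[\![\Diamond_s\Diamond_\ell\top]\!]$. As in the proof of $R;R\subseteq R$ in [8], consider $B=(R^{(1)}[a])^\downarrow$. If $B=\varnothing$, then $R^{(1)}[a]=B^\uparrow=X$, so $a\in[\![\Box_\ell\bot]\!]$.

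Otherwise take $b\in B$. From $a^\uparrow\subseteq R^{(1)}[a]$ we get $b\in a^{\uparrow\downarrow}\subseteq(a)_E$. From $R^{(1)}[A]\subseteq R^{(1)}[a]$ we get $b\in[\![\Diamond_\ell\top]\!]$. Thus every $x\in(\![\Diamond_s\Diamond_\ell\top]\!)$ satisfies $bSx$, and hence $aIx$. ∎

*Remark 1.* By the same argument as for (2), condition (1) implies $a\wedge\Diamond_sb\le\Box_sa\vee b$, and the converse is immediate. This inequality is Sahlqvist, with the left occurrence of $a$ and the right occurrence of $b$ critical. It is therefore canonical [4].

The variety is also closed under MacNeille completions. Extend the operators by $\Diamond u=\bigvee_{a\le u}\Diamond a$ and $\Box u=\bigwedge_{b\ge u}\Box b$, where $a,b$ range over the original algebra. Both $\Diamond u\le u'$ and $u\le\Box u'$ say that $\Diamond a\le b$ for all $a\le u$ and $b\ge u'$. So the adjunctions persist, and the inequalities on diamonds persist by join-density. If $u,u'$ satisfy the premises of (1), so do all $a\le u$ and $b\ge u'$, whence $u\le u'$.

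## 4 Kent algebras from projective planes

Let $n$ be a prime power, and let $P$ be the set of points of the projective plane over $\mathbb F_n$. Each line has $n+1$ points, each point lies on $n+1$ lines, and two distinct lines share exactly one point. Call $U\subseteq P$ *closed* if $P\setminus U$ is a (possibly empty) union of lines. Intersections of closed sets are closed.

**Lemma 2.**

1. *Every set of at most $n$ points is closed.*
2. *Let $K$ be a set of lines and $W$ a set of points with $|K|+|W|\le n$, and let $Q=P\setminus\bigcup K$. Then $Q\setminus W$ is nonempty, and $Q$ is the least closed set containing it.*

*Proof.* If $|U|\le n$ and $w\notin U$, one of the $n+1$ lines through $w$ misses $U$. This proves item 1. A line outside $K$ has at most $|K|+|W|\le n$ points outside $Q\setminus W$, so it meets $Q\setminus W$. Hence this set is nonempty, and the lines missing it are exactly those in $K$. ∎

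**Definition 1.** Take a new element $*$, and write $U^*=U\cup\{*\}$. Let

$$\mathbb L_n=\mathcal P(P)\cup\{U^*\mid U\text{ closed}\},$$

ordered by inclusion.

This family contains $P^*$ and is closed under intersections, so it is a lattice. It contains every singleton of $P^*$.

We measure nondistributivity as follows.

**Definition 2.** A finite lattice has *degree at most $k$* if, for each join-irreducible $j$, the set $\{x\mid j\not\le x\}$ has at most $k$ maximal elements, and, for each meet-irreducible $m$, the set $\{x\mid x\not\le m\}$ has at most $k$ minimal elements.

Degree at most 1 means that all irreducibles are prime, that is, that the lattice is distributive.

Let $\mathbb A_n$ be $\mathbb L_n$ with a new top $\top$. Its lax operators are the identity. Its strict operators fix $\top$ and all subsets of $P$, and satisfy

$$\Box_sU^*=U,\qquad\Diamond_sU^*=\top.$$

**Proposition 1.** *$\mathbb A_n$ is a K-IA3*$_s$ *of degree at most $n+2$.*

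*Proof.* Let $M=\mathcal P(P)\cup\{\top\}$. Then $\Box_sx$ is the greatest element of $M$ below $x$, and $\Diamond_sx$ is the least one above $x$. So $\mathbb A_n$ is an aKa. Condition (1) is immediate if $a$ or $b$ lies in $M$. Otherwise $a=U^*$ and $b=V^*$, and $\Box_sa\le b$ gives $U\subseteq V$.

The join-irreducibles are $\top$, $\{*\}$ and the sets $\{w\}$ with $w\in P$. An element not above $\top$ is below $P^*$, and one not above $\{*\}$ is below $P$. An element not above $\{w\}$ is below $P\setminus\{w\}$, or below $(P\setminus\lambda)^*$ for one of the $n+1$ lines $\lambda$ through $w$.

Every meet-irreducible has the form $P^*$, $P$, $P\setminus\{w\}$ or $(P\setminus\lambda)^*$. An element not below it is, respectively, above $\top$, above $\{*\}$, above $\{*\}$ or $\{w\}$, or above one of the $n+1$ singletons of $\lambda$. ∎

The lattice $\mathbb L_n$ also arises from an Rfc. Let $\mathbb G_n$ have objects $A=\{*\}\cup(P\times\{0,1\})$ and features $X=\mathbb L_n\times\{0,1\}$. Let $\pi:A\to P^*$ be the projection, let $E$ be its kernel, and put

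$$aI(Z,i)\quad\text{iff}\quad\pi(a)\in Z\ \text{ or }\ a\in P\times\{i\}.$$

**Proposition 2.** *$\mathbb G_n$ is amenable, and there is a bounded lattice embedding $h:\mathbb L_n\to\mathbb G_n^+$ with $h(P)=\Box_\ell\bot$ and $h(\{*\})=\Diamond_s\Diamond_\ell\top$.*

*Proof.* We have $\pi^{-1}[Z]=(Z,0)^\downarrow\cap(Z,1)^\downarrow$. Moreover, $\pi^{-1}[Z]\subseteq(Z',i)^\downarrow$ iff $Z\subseteq Z'$. Hence

$$h(Z)=\big(\pi^{-1}[Z],\ \{(Z',i)\mid Z\subseteq Z'\}\big)$$

is a concept. The extensions show that $h$ is injective and preserves meets and top. The intensions show that it preserves joins and bottom.

Next, $aS(Z,i)$ iff $\pi(a)\in Z$, and $aR(Z,i)$ iff $\pi(a)\in Z\cup P$. So $(a)_E$, $S^{(0)}[(Z,i)]$ and $R^{(0)}[(Z,i)]$ are the extensions of $h(\{\pi(a)\})$, $h(Z)$ and $h(Z\cup P)$. Likewise, $S^{(1)}[a]$ and $R^{(1)}[a]$ are the intensions of $h(\{\pi(a)\})$ and $h(\{\pi(a)\}\setminus P)$. This proves amenability.

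The same descriptions give $\Diamond_sh(Z)=h(Z)$, $\Diamond_\ell h(Z)=h(Z\setminus P)$ and $\Box_\ell h(Z)=h(Z\cup P)$, from which the two equalities follow. ∎

## 5 Multi-type calculi and translations

We isolate the features of display calculi that the proof uses. Formulas may have any number of types and connectives. One *main type* contains the atoms of $\mathcal L$ and is closed under $\wedge$ and $\vee$.

A *sequent* is an expression with finitely many *places*. Each place is in precedent or succedent position, and can be filled by any formula of its type. The sequents include $F\vdash F'$ for main-type $F,F'$, with $F$ precedent and $F'$ succedent. We write $\Sigma[F]^+$ or $\Sigma[F]^-$ to single out one main-type place in precedent or succedent position. The *lattice inferences* are

$$\frac{\Sigma[F_i]^+}{\Sigma[F_1\wedge F_2]^+}\qquad\frac{\Sigma[F_1]^-\quad\Sigma[F_2]^-}{\Sigma[F_1\wedge F_2]^-}\qquad\frac{\Sigma[F_1]^+\quad\Sigma[F_2]^+}{\Sigma[F_1\vee F_2]^+}\qquad\frac{\Sigma[F_i]^-}{\Sigma[F_1\vee F_2]^-}.$$

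A *calculus* is any set of inferences with finitely many premises each. Derivations are finite trees.

**Definition 3.** A calculus $\mathrm D$ is *additive* if the following hold.

**A1.** Every atomic identity $p\vdash p$ is derivable, and the derivable sequents are closed under lattice inferences.

**A2.** Every inference of $\mathrm D$ is an atomic identity, a lattice inference, or *parametric*. The last means that some of its places, the *parameters*, are partitioned into classes so that:

- the places in a class carry the same formula in the same position, and at least one lies in the conclusion;
- refilling each class uniformly with a formula of its type gives an inference of $\mathrm D$;
- no nonparametric formula of the conclusion is a main-type atom, conjunction or disjunction;
- every nonparametric formula of a premise is a subformula of a nonparametric formula of the conclusion.

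Consider a proper multi-type display calculus in which main-type atoms are principal only in identities, and $\wedge,\vee$ only in their additive rules, as in [7, 8]. Its cut-free part is additive. Indeed, A2 follows from Belnap's conditions [1] on preservation of formulas, shape- and position-alikeness of parameters, and closure under substitution. For A1, display the chosen place, apply the lattice rule, and reverse the display steps.

The grammar of [8] also contains structural counterparts of $\wedge,\vee$ which cannot be displayed. They occur in none of the rules listed in its Section 6, and we omit them. Calculi that make essential use of such connectives need not satisfy A1, and we claim nothing about them.

**Definition 4.** A *translation* is a map $\tau$ from $\mathcal L$ to main-type formulas which fixes atoms, commutes with $\wedge$ and $\vee$, and is such that every atom of $\varphi^\tau$ occurs in $\varphi$. Given $\tau$, the calculus is *sound for* an aKa if $\varphi\vdash\psi$ is valid in it whenever $\varphi^\tau\vdash\psi^\tau$ is derivable. It *captures* a logic if the sequents with derivable translations are exactly those of the logic.

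The translation of modal formulas is otherwise arbitrary, and the auxiliary connectives need not have any semantics.

## 6 A lower bound for the logics of Kent algebras

Throughout this section, let $\mathrm D$ be an additive calculus which is sound, via $\tau$, for a finite aKa $\mathbb A$ having $\mathbb L_n$ as a sublattice. Let $\varphi,\psi,\chi$ be formulas not containing $p$, and let $v$ be a valuation in $\mathbb A$ with

$$v(\varphi)=P^*,\qquad v(\psi)=P,\qquad v(\chi)=\{*\}.\tag{4}$$

By changing $v$ on unused atoms, we may assume that each element of $\mathbb A$ is the value of an atom. We suppress $\tau$ in the notation.

A *labelled sequent* is a sequent in which some main-type places carry elements of $\mathbb A$ instead of formulas. A *realization* replaces each precedent label $x$ by some $\theta\in\mathcal L$ with $x\le v(\theta)$, and each succedent label $x$ by some $\theta\in\mathcal L$ with $v(\theta)\le x$. A labelled sequent *holds* if some realization is derivable, and *fails* otherwise. Labels thus play the role of filters and ideals in canonical extensions [6]. Evaluating the two positions of a cut-free proof separately is an idea going back to Schütte [14].

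**Lemma 3.**

1. *$x\vdash y$ holds iff $x\le y$.*
2. *Failure is preserved by increasing a precedent label or decreasing a succedent label.*
3. *Finitely many labelled sequents that hold have derivable realizations in which the formula replacing a label depends only on that label and its position.*
4. *If $\Sigma[x]^+$ and $\Sigma[y]^+$ hold, so does $\Sigma[x\vee y]^+$. If $\Sigma[x]^-$ and $\Sigma[y]^-$ hold, so does $\Sigma[x\wedge y]^-$.*

*Proof.* If $x\le y$, realize both labels by one atom of value $x$. The converse is soundness. Item 2 holds because every realization of the new sequent realizes the old one.

For item 3, choose derivable realizations. For each $x$, form the conjunction of all formulas used for precedent occurrences of $x$, and the disjunction of all those used for succedent occurrences. These still realize $x$. By A1 they can be put in, one place at a time, preserving derivability.

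For item 4, use item 3 to make the two realizations agree outside the distinguished place, and apply a two-premise lattice inference. ∎

Now fix a derivation $\mathcal D$ of $p\wedge\varphi\vdash(p\wedge\psi)\vee\chi$. Every place in $\mathcal D$ whose formula contains $p$ is of one of the following five kinds. The last column assigns it a label, depending on a nonempty closed set $U$.

| Position | Formula | Label |
|---|---|---|
| precedent | $p$ | $U^*$ |
| precedent | $p\wedge\varphi$ | $U^*$ |
| succedent | $p$ | $U^*$ |
| succedent | $p\wedge\psi$ | $U$ |
| succedent | $(p\wedge\psi)\vee\chi$ | $\{*\}$ |

That the list is exhaustive follows by induction from the root. The step for lattice inferences is immediate. In the conclusion of a parametric inference, places of these kinds must be parameters. So, by A2, no nonparametric formula of the inference contains $p$, while the parameters of the premises repeat those of the conclusion.

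Write $\Sigma^U$ for the result of labelling $\Sigma$ according to the table. Call the lattice inferences in $\mathcal D$ of the form

$$\frac{\Sigma_i[p\wedge\psi]^-}{\Sigma_i[(p\wedge\psi)\vee\chi]^-}\qquad(i=1,\dots,t)$$

*critical*, and define

$$\sigma_i(U)=\{w\in P\mid\Sigma_i^U[P\setminus\{w\}]^-\text{ fails}\}.$$

**Lemma 4.** *For every nonempty closed $U$ there is an $i$ with $\varnothing\ne\sigma_i(U)\subseteq U$.*

*Proof.* We first check that, in each noncritical inference, the labelled conclusion holds if the labelled premises do.

- The axiom $p\vdash p$ becomes $U^*\vdash U^*$, and other identities are unchanged.
- For a parametric inference, or a lattice inference whose principal formula does not contain $p$, realize the premises as in Lemma 3.3. Realize the conclusion in the same uniform way, using an atom of value $x$ for any label $x$ not yet assigned a formula. The result is again an inference of $\mathrm D$ or a lattice inference.
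- If $p\wedge\varphi$ is introduced, the labelled premise is $\Sigma^U[U^*]^+$ or $\Sigma^U[\varphi]^+$. Since $U^*\le v(\varphi)$, its realizations also realize the conclusion.
- If $p\wedge\psi$ is introduced, then $\Sigma^U[U^*]^-$ and $\Sigma^U[\psi]^-$ hold. By (4), so does $\Sigma^U[P]^-$. Apply Lemma 3.4 to $U^*\cap P=U$.
- If $(p\wedge\psi)\vee\chi$ is introduced from $\chi$, use $v(\chi)=\{*\}$.

The labelled root $U^*\vdash\{*\}$ fails by Lemma 3.1. So some inference has a failing conclusion and no failing premise, and it must be critical. For this $i$, the sequent $\Sigma_i^U[U]^-$ holds and $\Sigma_i^U[\{*\}]^-$ fails.

If $w\notin U$, then $U\subseteq P\setminus\{w\}$, so $w\notin\sigma_i(U)$ by Lemma 3.2. If $\sigma_i(U)$ were empty, Lemma 3.4 would show that $\Sigma_i^U[\varnothing]^-$ holds. Then $\Sigma_i^U[\{*\}]^-$ would hold too, a contradiction. ∎

Thus the derivation selects a nonempty subset of every nonempty closed set. A short derivation cannot do this.

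**Theorem 1.** *Let $\mathrm D$ be additive and sound, via a translation, for a finite aKa having $\mathbb L_n$ as a sublattice. Let $\varphi,\psi,\chi$ not contain $p$ and satisfy (4). Then every derivation of the translation of $p\wedge\varphi\vdash(p\wedge\psi)\vee\chi$ contains more than $n$ occurrences of $p$.*

*Proof.* Suppose that $\mathcal D$ contains at most $n$ occurrences. Let $m_i$ be the number of places of $\Sigma_i$ that contain $p$, other than the distinguished one. Then

$$m_1+\dots+m_t+t\le n.\tag{5}$$

Among these places, call those of the first four kinds in the table *variable*. Choose a nonempty closed $U$ for which

$$J=\{i\mid\sigma_i(U)\ne\varnothing\}$$

is maximal under inclusion. For $i\in J$ pick $w_i\in\sigma_i(U)$, and let $W=\{w_i\mid i\in J\}$. We move from $U$ to a closed set disjoint from $W$, keeping each $w_i$ selected.

*Enlarging $U$.* We find a set $K$ of at most $\sum_im_i$ lines such that $Q=P\setminus\bigcup K$ contains $U$, and $w_i\in\sigma_i(Q)$ for all $i\in J$. If $U=P$, take $K=\varnothing$.

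Otherwise $U$ is the meet of the sets $P\setminus\lambda$, and $U^*$ is the meet of the sets $(P\setminus\lambda)^*$, where $\lambda$ ranges over the lines missing $U$. For each $i\in J$, start from the failing sequent $\Sigma_i^U[P\setminus\{w_i\}]^-$ and treat its variable succedent places in turn. By Lemma 3.4, the label $U$ or $U^*$ can be replaced by $P\setminus\lambda$ or $(P\setminus\lambda)^*$ respectively, for some such $\lambda$, so that the sequent still fails.

Let $K$ consist of all the lines chosen. Decrease the new labels to $Q$ or $Q^*$ respectively, and increase the precedent labels from $U^*$ to $Q^*$. By Lemma 3.2, the resulting sequent $\Sigma_i^Q[P\setminus\{w_i\}]^-$ fails, as required.

*Shrinking $Q$.* By (5), $|K|+|W|\le n$. So Lemma 2 shows that $Q\setminus W$ is nonempty and that

$$Q^*=\bigvee_{u\in Q\setminus W}\{u\}^*.$$

For each $i\in J$, treat the variable precedent places of $\Sigma_i^Q[P\setminus\{w_i\}]^-$ in turn. By Lemma 3.4, each label $Q^*$ can be replaced by some $\{u\}^*$ with $u\in Q\setminus W$, preserving failure.

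Let $V$ consist of all the points chosen, or of any one point of $Q\setminus W$ if none was chosen. Then $\varnothing\ne V\subseteq Q\setminus W$ and $|V|\le n$, so $V$ is closed. Increase the new labels to $V^*$, and decrease the variable succedent labels from $Q$ or $Q^*$ to $V$ or $V^*$. This shows that $w_i\in\sigma_i(V)$ for every $i\in J$.

By maximality of $J$, we have $\sigma_i(V)=\varnothing$ for $i\notin J$. For $i\in J$, the set $\sigma_i(V)$ contains $w_i\notin V$. This contradicts Lemma 4. ∎

**Theorem 2.** *Under translations as in Definition 4, no additive calculus captures the logic of K-IA3*$_s$*, and none captures the logic of amenable Rfc's. In particular, this holds for cut-free proper multi-type display calculi with atomic identities and the additive rules for $\wedge,\vee$, as described in Section 5.*

*Proof.* Suppose that an additive calculus derives the translation of (2) with $N$ occurrences of $p$, and let $n\ge N$ be a prime power. In $\mathbb A_n$ put $v(q)=P^*$ and $v(r)=\{*\}$. The formulas $q\wedge\Diamond_sr$, $\Box_sq$ and $r$ then satisfy (4). By Theorem 1, the calculus is not sound for $\mathbb A_n$.

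Similarly, by Proposition 2, the formulas $\top$, $\Box_\ell\bot$ and $\Diamond_s\Diamond_\ell\top$ satisfy (4) in $\mathbb G_n^+$. So an additive calculus deriving the translation of (3) is unsound for $\mathbb G_n^+$ whenever $n$ is large enough. Lemma 1 and Propositions 1 and 2 complete the proof. ∎

## 7 Calculi for Kent algebras of bounded degree

We finish by showing that, for K-IA3$_s$, the bound is optimal up to a constant factor. Fix $k\ge1$. Take the basic display calculus D.LE of [7] for the signature with join-preserving connectives $\Diamond_s,\Diamond_\ell,f$ and meet-preserving connectives $\Box_s,\Box_\ell,g$, where $f$ and $g$ are $k$-ary and monotone. It consists of identity, cut, the lattice rules, and the display and introduction rules for these connectives.

The calculus $\mathrm D_k$ adds the following structural rules.

- Adjunction: $\hat\Diamond_eX\vdash Y$ and $X\vdash\check\Box_eY$ are interderivable, for $e\in\{s,\ell\}$.
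- Closure and interior:

$$\frac{\hat\Diamond_sX\vdash Y}{X\vdash Y}\,(T)\qquad\frac{\hat\Diamond_sX\vdash Y}{\hat\Diamond_s\hat\Diamond_sX\vdash Y}\qquad\frac{X\vdash Y}{\hat\Diamond_\ell X\vdash Y}\qquad\frac{\hat\Diamond_\ell\hat\Diamond_\ell X\vdash Y}{\hat\Diamond_\ell X\vdash Y}$$

- Strict IA3:

$$\frac{X_1\vdash Y\ \cdots\ X_k\vdash Y}{\hat f(X_1,\dots,X_k)\vdash\check\Box_sY}\,(f)\qquad\frac{X\vdash Y_1\ \cdots\ X\vdash Y_k}{\hat\Diamond_sX\vdash\check g(Y_1,\dots,Y_k)}\,(g)$$

$$\frac{\hat f(X,\dots,X)\vdash Y\qquad X\vdash\check g(Y,\dots,Y)}{X\vdash Y}\,(ia3)$$

**Theorem 3.** *Let $k\ge1$.*

1. *$\mathrm D_k$ is a proper display calculus with cut elimination. It derives every sequent of the logic of K-IA3*$_s$*, and is sound for every finite K-IA3*$_s$ *of degree at most $k$. It has a cut-free derivation of (2) with $O(k)$ symbols.*
2. *In any additive calculus sound for these finite algebras via a translation, every derivation of the translation of (2) contains more than $k/2$ occurrences of $p$.*

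*Proof.* Item 1 is verified in the appendix. Item 2 is trivial for $k\le3$, since (2) contains $p$ twice. For $k\ge4$, let $n$ be the largest power of 2 with $n\le k-2$. By Proposition 1, the calculus is sound for $\mathbb A_n$. With the valuation used in Theorem 2, Theorem 1 gives at least $n+1>k/2$ occurrences. ∎

In particular, no finite collection of finite algebras could replace the sequence $\mathbb A_n$ in the proof of Theorem 2.

## A Properties

### A.1 Soundness for algebras of degree at most $k$

Let $\mathbb A$ be a finite K-IA3$_s$ of degree at most $k$. Below, $j$ ranges over its join-irreducibles and $m$ over its meet-irreducibles. List the maximal elements not above $j$ as $b_{j,1},\dots,b_{j,k}$, and the minimal elements not below $m$ as $a_{m,1},\dots,a_{m,k}$, with repetitions if necessary. Define

$$f(x_1,\dots,x_k)=\bigvee\{\Box_sj\mid x_i\not\le b_{j,i}\text{ for all }i\},$$

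$$g(y_1,\dots,y_k)=\bigwedge\{\Diamond_sm\mid a_{m,i}\not\le y_i\text{ for all }i\}.$$

A join fails to lie below $b_{j,i}$ iff one of its members does. So $f$ preserves all joins in each coordinate, and dually $g$ preserves all meets. Their residuals therefore exist, and the rules of D.LE are sound. The adjunction, closure and interior rules are sound in any aKa.

If $x_i\not\le b_{j,i}$ for all $i$, then $\bigvee_ix_i$ is below no $b_{j,i}$, and hence is above $j$. Thus $f(x_1,\dots,x_k)\le\Box_s\bigvee_ix_i$, which validates $(f)$. The rule $(g)$ is dual.

For $(ia3)$, assume $f(x,\dots,x)\le y$ and $x\le g(y,\dots,y)$. Let $j\le x$ and $y\le m$. Then $x\not\le b_{j,i}$ and $a_{m,i}\not\le y$ for all $i$, so

$$\Box_sj\le f(x,\dots,x)\le m\qquad\text{and}\qquad j\le g(y,\dots,y)\le\Diamond_sm.$$

By (1), $j\le m$. As $j$ and $m$ were arbitrary, $x\le y$.

### A.2 Completeness

With cut, the $\mathcal L$-formulas modulo interderivability form a bounded lattice with monotone modal operators. The adjunction, closure and interior rules make it an aKa.

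From identities, the rules $(f)$ and $(g)$ and the introduction rules give $\hat f(\theta,\dots,\theta)\vdash\Box_s\theta$ and $\Diamond_s\eta\vdash\check g(\eta,\dots,\eta)$. So, if $\Box_s\theta\vdash\eta$ and $\theta\vdash\Diamond_s\eta$ are derivable, two cuts and $(ia3)$ yield $\theta\vdash\eta$. The quotient algebra is therefore a K-IA3$_s$, and every sequent valid in all such algebras is derivable.

### A.3 Cut elimination and size of derivations

In each added rule, every structure variable occurs exactly once in the conclusion, all its occurrences have the same position, and there are no formulas or side conditions. These rules are thus analytic. Every extension of D.LE by analytic structural rules has cut elimination [7, Section 5.2].

Write (2) as $\alpha\vdash\omega$. The sequents $\alpha\vdash p$, $\alpha\vdash q$ and $r\vdash\omega$ have cut-free derivations of constant size. Continue as follows.

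1. From $k$ copies of $\alpha\vdash p$, the rule $(f)$, adjunction and $(T)$ give $\hat f(\alpha,\dots,\alpha)\vdash p$.
2. From $k$ copies of $\alpha\vdash q$, the rule $(f)$ and $\Box_s$-introduction give $\hat f(\alpha,\dots,\alpha)\vdash\Box_sq$.
3. Lattice rules combine these into $\hat f(\alpha,\dots,\alpha)\vdash\omega$.
4. From $k$ copies of $r\vdash\omega$, the rule $(g)$, $\Diamond_s$-introduction and lattice rules give $\alpha\vdash\check g(\omega,\dots,\omega)$.
5. The rule $(ia3)$ gives $\alpha\vdash\omega$.

This derivation has $O(k)$ sequents of constant size and a constant number of sequents of size $O(k)$, which completes the proof of Theorem 3. ∎
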